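# Sharp Error Bounds for Integral Physics-Informed Reconstruction of Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order interactions in a networked system can be estimated by minimizing integral residuals of the dynamics along a surrogate trajectory. Mao et al. recently bounded the resulting error by $\mathcal O(\Lambda\sigma)$, where $\sigma$ is the surrogate error and the amplification factor $\Lambda$ grows when the integration window is short or poorly excited. For the same estimator and under the same assumptions, we prove the bound $\mathcal O(\sqrt\Lambda\,\sigma+\Lambda\sigma^2)$ on a wider range of noise levels. We also prove matching lower bounds. In particular, for every identifiable analytic system, the first term is attained uniformly over window lengths bounded away from the horizon, and so is the second if some dictionary element has nonzero curl on the trajectory. For short windows and for the differential residual, we determine the leading constant exactly. Finally, we show that randomly sampled windows need no window excitation condition, and that a tapered sampling law is rate optimal when the curl never vanishes.

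## 1 Introduction

Ecological, social, and neuronal networks often contain couplings among three or more nodes. When the coupling functions are known, the dynamics is linear in the unknown interaction weights. Reconstruction is then a regression problem in which both the response and the regressors come from an imperfect estimate of the trajectory. The accuracy of the reconstruction depends on how strongly the regression amplifies the trajectory error.

Integrating the dynamics is a long-standing way to limit this amplification [2, 3], and it underlies integral and weak-form sparse identification [4, 5]. Under independent sampling noise, parametric rates are known for derivative matching [6, 7] and for matching integrals from the initial time [8], and support recovery is studied in [9]. Recent work compares spline differentiation with spline integration [10] and studies window selection for stochastic dynamics [11]. These results do not determine the worst-case error as a function of the window length.

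The closest work is the IntegralPINN framework of Mao et al. [1]. They assume that the surrogate error has $L_2$ norm $\mathcal O(\sigma)$ and that its derivative has norm $\mathcal O(\sigma/\tau)$. Their main theorem [1, Theorem 2] bounds the least-squares error for windows of length $h$ by $\mathcal O(\Lambda\sigma)$, where

$$\Lambda=\frac{h}{\mu_0(h)}\Big(\min\Big\{1,\frac h\tau\Big\}+h\Big)$$

and $\mu_0(h)>0$ is an assumed lower bound on the integrated Gram matrix. For the differential residual they obtain $\mathcal O(\sigma+\sigma/\tau)$. They give no lower bounds, and their analysis leaves out the random windows and sparsity penalty used in their algorithm.

Here, we show that the true amplification factor is $\sqrt\Lambda$. Theorem 1 gives the upper bound, Theorem 2 gives the exact leading term for short windows, and Theorem 3 gives lower bounds for each individual system. Theorem 4 treats random windows, parameter constraints, and the $\ell_1$ penalty.

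Two ideas come from earlier work. Brunel [6] used integration by parts to isolate the endpoint terms of derivative matching, and removed them with a weight vanishing at the endpoints; see also [7]. Small, rapidly rotating perturbations are a standard example in rough path theory, and Diehl, Friz, and Mai [12] used them to show that a drift estimator is discontinuous in the uniform norm. Our contribution is the sharp joint dependence on noise, window length, and excitation.

Section 2 states the problem, and Section 3 defines the estimators. Section 4 contains the results and proofs, Section 5 works out two examples, and Section 6 concludes.

## 2 Problem Formulation

Following [1], we collect the coupling functions in a dictionary $F(x)\in\mathbb R^{n\times p}$ and the weights in $b^\star\in\mathbb R^p$, so that

$$\dot x=F(x)b^\star,\qquad t\in[0,T].$$

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the $L_2$ norm of a function over its domain.

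**Assumption 1.** $F$ is $C^1$ near a closed ball $\mathcal D$ whose interior contains the trajectory.

Let $C_F$ and $L_F>0$ be a uniform bound and a Lipschitz constant for $F$ on $\mathcal D$. The regressor $\phi(t)=F(x(t))$ is $C^1$, with $|\dot\phi|\le M:=L_FC_F|b^\star|$.

**Assumption 2.** The surrogate $\hat x=x+\delta\in H^1(0,T)$ takes values in $\mathcal D$ and satisfies

$$\|\delta\|\le\sigma,\qquad \|\dot\delta\|\le\sigma/\tau,$$

where $0<\sigma\le1$ and $0<\tau\le T$. Such a surrogate is called *admissible*.

The constants $C_0,C_1$ of [1] have been absorbed into $\sigma$ and $\tau$. In the upper bounds, a value $\tau>T$ can be replaced by $T$. We write $\Delta F=F(\hat x)-F(x)$.

**Assumption 3.** The matrix $G_0=\int_0^T\phi^\top\phi\,dt$ is positive definite.

The window excitation condition of [1], for any single $h$, implies Assumption 3, because $\phi v\equiv0$ makes all window integrals of $\phi v$ vanish.

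Unless stated otherwise, all three assumptions are in force, and $c,C>0$ depend only on $(F,\mathcal D,x,b^\star,T)$. As in [1], constants never depend on $\sigma$, $h$, or $\tau$. The symbol $\asymp$ denotes two-sided bounds with such constants.

We say that the dictionary *has curl at time $t$* if some column of $F$ has a nonsymmetric Jacobian at $x(t)$.

## 3 Windowed Least-Squares Estimators

### 3.1 Losses and Worst-Case Error

For $0<s<T$, define

$$A_sg(t)=\frac1s\int_t^{t+s}g(r)\,dr,\qquad t\in[0,T-s],$$

and let $A_0g=g$. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\|A_sg\|\le\|g\|,\qquad \|A_sg\|_\infty\le\|g\|/\sqrt s.\tag{1}$$

For $g\in H^1$, the derivative of $A_sg$ is $A_s\dot g$.

A *window law* $\nu$ is a probability measure on pairs $(t,s)$ with $[t,t+s]\subset[0,T]$. Its loss is

$$\mathcal L_\nu(b)=\int\big|A_s\big(\dot{\hat x}-F(\hat x)b\big)(t)\big|^2\,d\nu(t,s).$$

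Let $\mathcal E_\nu$ be the supremum of $|\hat b-b^\star|$ over all admissible surrogates for which this loss is defined and finite, and over all minimizers $\hat b$. It is nondecreasing in $\sigma$.

When $s=h$ is fixed and $t$ is uniform on $[0,T-h]$, we write $\mathcal E$ for $\mathcal E_\nu$. The minimizer is then the integral estimator of [1] if $h>0$, and its differential estimator if $h=0$. Set

$$G_h=\int_0^{T-h}(A_h\phi)^\top A_h\phi\,dt,\quad \gamma_h=\sqrt{\lambda_{\min}(G_h)},\quad \ell=\max\{h,\tau\},\quad \rho=\frac{\sigma}{\gamma_h\sqrt\ell}.$$

The best possible choice in [1] is $\mu_0(h)=h^2\gamma_h^2$. For this choice,

$$\Lambda=\gamma_h^{-2}(1+1/\ell),\qquad \rho\asymp\sqrt\Lambda\,\sigma.\tag{2}$$

### 3.2 Basic Estimates

Put $C_G=C_F(C_F+MT)$ and $h_0=\gamma_0^2/(4C_G)$. Since $\gamma_0^2\le C_F^2T$, we have $h_0\le T/4$.

**Lemma 1.** For $0\le s<T$ and $\ell_s=\max\{s,\tau\}$,

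$$\|A_s\dot\delta\|\le\frac{2\sigma}{\ell_s},\qquad \|A_s\delta\|_\infty\le\frac{\sqrt3\,\sigma}{\sqrt{\ell_s}}.$$

Moreover, $|G_h-G_0|\le C_Gh$ and $\gamma_h\le\gamma_0$. If $h\le h_0$, then $\gamma_h\ge\gamma_0/2$.

**Proof.** By (1), $\|A_s\dot\delta\|\le\sigma/\tau$. The identity $A_s\dot\delta(t)=(\delta(t+s)-\delta(t))/s$ gives $\|A_s\dot\delta\|\le2\sigma/s$.

Averaging the inequality $|\delta(t)|^2\le|\delta(t')|^2+2\|\delta\|\|\dot\delta\|$ over $t'$ gives $\|\delta\|_\infty^2\le3\sigma^2/\tau$. Together with (1), this proves the second estimate.

The bound on $G_h-G_0$ follows from $|A_h\phi-\phi|\le Mh/2$ and $\int_{T-h}^T|\phi|^2\le C_F^2h$. The claims on $\gamma_h$ follow from (1) and Weyl's inequality. ∎

## 4 Robustness Analysis

### 4.1 Fixed Windows

**Theorem 1.** Let $0\le h<T$, $\gamma_h>0$, and $\sigma\le\gamma_h/(2L_F)$. Then the minimizer is unique, and

$$\mathcal E\le C(\rho+\rho^2).$$

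More explicitly,

$$\mathcal E\le\frac{2L_F|b^\star|\sigma}{\gamma_h}+\min\left\{\frac{4\sigma}{\gamma_h\ell},\ \frac4{\gamma_h^2}\Big(\frac{2\sqrt3\,C_F\sigma}{\sqrt\ell}+M\sqrt T\sigma+\frac{2L_F\sigma^2}{\ell}\Big)\right\}.\tag{3}$$

**Proof.** Regard $E=A_h\Delta F$ and $X=A_h\phi+E$ as operators from $\mathbb R^p$ to $L_2(0,T-h)$. Since $|E|\le L_F\sigma\le\gamma_h/2$, the smallest singular value of $X$ is at least $\gamma_h/2$. The residual at $b^\star$ is $A_h\dot\delta-Eb^\star$, so the unique minimizer satisfies

$$\hat b-b^\star=(X^*X)^{-1}X^*\big(A_h\dot\delta-Eb^\star\big).\tag{4}$$

We have $|(X^*X)^{-1}X^*|\le2/\gamma_h$. Applied to $Eb^\star$, this gives the first term of (3). Applied to $A_h\dot\delta$, it gives the first entry of the minimum.

For the second entry, integration by parts yields

$$X^*A_h\dot\delta=\Big[(A_h\phi)^\top A_h\delta\Big]_0^{T-h}-\int_0^{T-h}(A_h\dot\phi)^\top A_h\delta\,dt+E^*A_h\dot\delta.\tag{5}$$

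By Lemma 1 and (1), the three terms have norms at most $2\sqrt3C_F\sigma/\sqrt\ell$, $M\sqrt T\sigma$, and $2L_F\sigma^2/\ell$. Since $|(X^*X)^{-1}|\le4/\gamma_h^2$, we obtain (3).

The first term of (3) is at most $C\rho$ because $\ell\le T$. If $h>h_0$, the first entry of the minimum is at most $4\rho/\sqrt{h_0}$. If $h\le h_0$, then $\gamma_h\ge\gamma_0/2$, and the second entry is at most $C(\rho+\rho^2)$. ∎

By (2), the bound is $\mathcal O(\sqrt\Lambda\sigma+\Lambda\sigma^2)$. Since $\Lambda\ge\gamma_0^{-2}$, it implies Theorem 2 of [1], and it is of smaller order whenever $\Lambda\to\infty$ and $\sigma\to0$. The noise condition is also weaker: the proof in [1] requires $\sigma\lesssim\gamma_h^2/\sqrt{T-h}$, whereas $\sigma\lesssim\gamma_h$ suffices here.

### 4.2 Exact Amplification for Short Windows

The dominant part of (5) is the boundary term. Its size is governed by an extremal problem on the half-line, which we solve by a standard Lagrange multiplier argument. Define

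$$q_h(a)=\frac1h-\frac{a}{2h^2}\big(1-e^{-2h/a}\big),\qquad q_0(a)=\frac1a,\qquad \Psi(h,\tau)^2=\inf_{a>0}\Big(1+\frac{a^2}{\tau^2}\Big)q_h(a).$$

**Lemma 2.** The maximum of $A_hg(0)$ over real $g\in H^1(0,\infty)$ with $\|g\|\le1$ and $\|\dot g\|\le1/\tau$ equals $\Psi=\Psi(h,\tau)$. It is attained by a function $g_\star$ with $\|g_\star\|_\infty\le2\Psi$. Moreover, $0.89\le\Psi\sqrt\ell\le\sqrt2$.

**Proof.** For $h>0$, let

$$g_a(t)=\frac1h\begin{cases}1-e^{-h/a}\cosh(t/a),&t\le h,\\ \sinh(h/a)\,e^{-t/a},&t\ge h.\end{cases}$$

This function is $C^1$, with $\dot g_a(0)=0$ and $g_a-a^2\ddot g_a=h^{-1}\mathbf 1_{[0,h]}$. For $h=0$, let $g_a=a^{-1}e^{-t/a}$. In both cases, integration by parts gives

$$A_hg(0)=\langle g_a,g\rangle+a^2\langle\dot g_a,\dot g\rangle,\qquad \|g_a\|^2+a^2\|\dot g_a\|^2=A_hg_a(0)=q_h(a).$$

The Cauchy–Schwarz inequality then shows that $A_hg(0)\le\Psi$ for every feasible $g$.

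We next find $a$ with $\|g_a\|/\|\dot g_a\|=\tau$. For $h=0$, take $a=\tau$. For $h>0$, the interval $[h,\infty)$ contributes $a\,g_a(h)^2/2$ to each of $\|g_a\|^2$ and $a^2\|\dot g_a\|^2$. As $a\to0$, we have $g_a(h)\to1/(2h)$ and $q_h(a)\le1/h$, so the ratio tends to zero. As $a\to\infty$, both $g_a(h)$ and $q_h(a)$ are asymptotic to $1/a$, so the ratio tends to infinity. The required $a$ exists by continuity.

For this $a$, the function $g_\star=g_a/\|g_a\|$ is feasible, and $(A_hg_\star(0))^2=(1+a^2/\tau^2)q_h(a)\ge\Psi^2$. It is positive, decreasing, and concave on $[0,h]$. Hence $\|g_\star\|_\infty=g_\star(0)\le2\Psi$.

Finally, (1) and $\|g\|_\infty^2\le2\|g\|\|\dot g\|$ give $\Psi^2\le\min\{1/h,2/\tau\}$. The feasible function $\sqrt{2/\ell}\,e^{-t/\ell}$ gives $\Psi\sqrt\ell\ge\sqrt2(1-e^{-1})>0.89$. ∎

Let $H=G_0^{-1}\big[-\phi(0)^\top\ \ \phi(T)^\top\big]\in\mathbb R^{p\times2n}$ and $\Gamma=|H|$.

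**Theorem 2.** We have $\Gamma>0$. There is $c_1>0$ such that, for $0\le h\le h_0$ and $\sigma\le c_1\sqrt\ell$,

$$\big|\mathcal E-\Gamma\,\Psi(h,\tau)\,\sigma\big|\le C\Big(\sigma+\frac{\sigma^2}{\ell}\Big).$$

In particular, $\mathcal E/(\Gamma\Psi\sigma)\to1$ as $\ell\to0$ and $\sigma^2/\ell\to0$.

**Proof.** If $\phi(0)=0$, then $x(0)$ is an equilibrium. Uniqueness of solutions then gives $\phi\equiv0$, contradicting Assumption 3. Thus $\Gamma>0$.

Take $c_1\le\gamma_0/(4L_F\sqrt T)$, so that Theorem 1 applies. Let

$$d=\big(A_h\delta(0),\,A_h\delta(T-h)\big)\in\mathbb R^{2n}.$$

By Lemma 1, $|d|\le C\sigma/\sqrt\ell$ and $|(X^*X)^{-1}-G_0^{-1}|\le C(h+\sigma)$. The endpoint values of $A_h\phi$ differ from $\phi(0)$ and $\phi(T)$ by at most $Mh/2$. Substitution in (4) and (5) gives, uniformly over admissible surrogates,

$$\hat b-b^\star=Hd+\mathcal O(\sigma+\sigma^2/\ell).\tag{6}$$

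Let $\zeta$ equal one on $[0,T/4]$, vanish on $[T/2,\infty)$, and be linear in between. Put $k=1+4\tau/T$. The function $g(t)=\zeta(t)(\delta(t),\delta(T-t))$, extended by zero, satisfies

$$\|g\|\le\sigma,\qquad \|\dot g\|\le k\sigma/\tau,\qquad A_hg(0)=d.$$

Lemma 2, applied to the component of $g$ along $d$, yields $|Hd|\le k\Gamma\Psi\sigma$.

Conversely, choose a unit vector $z=(z_0,z_T)$ with $|Hz|=\Gamma$, and set

$$\delta(t)=\frac\sigma k\Big[(\zeta g_\star)(t)\,z_0+(\zeta g_\star)(T-t)\,z_T\Big].$$

The two summands are supported in different halves of $[0,T]$, so $\|\delta\|\le\sigma$ and $\|\dot\delta\|\le\sigma/\tau$. Also $\|\delta\|_\infty\le2\sqrt2c_1$, so the surrogate stays in $\mathcal D$ if $c_1$ is small. It gives $|Hd|=\Gamma\Psi\sigma/k$. Since $(k-1)\Psi\le C$, the theorem follows from (6). ∎

For the differential residual, $\Psi(0,\tau)=\sqrt{2/\tau}$. Its worst-case error is therefore asymptotic to $\Gamma\sigma\sqrt{2/\tau}$, compared with the bound $\mathcal O(\sigma/\tau)$ of [1, Theorem 1].

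### 4.3 Matching Lower Bounds

The next lemma produces surrogates that are fitted exactly by a wrong parameter.

**Lemma 3.** There is $\theta_0\in(0,1]$ with the following property. Let $|v|=1$, $0<\theta\le\theta_0$, and $w\in H^1(0,T)$ with $\|w\|_\infty\le2TC_F$. Then some $\hat x=x+\delta\in H^1$ with values in $\mathcal D$ satisfies

$$\dot{\hat x}-F(\hat x)(b^\star+\theta v)=\theta(\dot w-\phi v),$$

$$\|\delta\|\le C\theta\|w\|,\qquad \|\dot\delta\|\le C\theta(\|w\|+\|\dot w\|).$$

**Proof.** Set $\delta=\theta w+\xi$, where

$$\dot\xi=\big(F(x+\theta w+\xi)-F(x)\big)(b^\star+\theta v),\qquad \xi(0)=0.$$

While $\hat x\in\mathcal D$, we have $|\dot\xi|\le L_F(|b^\star|+1)(\theta|w|+|\xi|)$. Grönwall's inequality gives $|\xi|\le C\theta\|w\|$, and hence $|\delta|\le C\theta$. For small $\theta_0$, the solution therefore stays in the interior of $\mathcal D$ and exists on $[0,T]$. The norm bounds follow from the same inequalities, and the identity follows by substitution. ∎

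**Lemma 4.** Let $\nu$ be any window law with lengths at most $h$.

(a) $\mathcal E_\nu\ge c\sigma$.

(b) Let $f$ be a column of $F$, let $J(t)=Df(x(t))$, and let $z_1,z_2$ be orthonormal. Let $\chi\in C^1([0,T];[0,1])$, and suppose that

$$\Omega:=z_2^\top Jz_1-z_1^\top Jz_2>0\ \text{ on }\operatorname{supp}\chi,\qquad \int\chi(t)^2\,d\nu\ge m_0>0.$$

Then $\mathcal E_\nu\ge c\sigma^2/\ell$. Here $c$ may also depend on $f,z_1,z_2,\chi,m_0$, but not otherwise on $\nu$.

**Proof.** (a) Apply Lemma 3 with any unit vector $v$, with $w(t)=\int_0^t\phi v$, and with $\theta=c\sigma$. For small $c$, the surrogate is admissible. It solves the dynamics with parameter $b^\star+\theta v$, so this parameter has zero loss.

(b) By (a) and monotonicity in $\sigma$, it suffices to treat $\ell$ and $\sigma$ below fixed thresholds. Let $y(\alpha)=z_1\cos\alpha+z_2\sin\alpha$ and

$$\delta(t)=\varepsilon\chi(t)\,y(t/\ell+\alpha),\qquad \varepsilon=c\sigma.$$

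For small $c$, this perturbation is admissible for every phase $\alpha$.

The normal equations for $\hat b-b^\star$ have a matrix of norm at most $C_F^2$. The component of their right-hand side associated with $f$ is

$$Z(\alpha)=\int\big(A_sf(\hat x)\big)^\top A_s\big(\dot\delta-\Delta F\,b^\star\big)\,d\nu.$$

Hence $|Z(\alpha)|\le C_F^2\,\mathcal E_\nu$.

Put $\beta=(t+s/2)/\ell+\alpha$ and $k_s=\sin(s/(2\ell))/(s/(2\ell))$, with $k_0=1$. Since $s\le\ell$, we have $k_s^2\ge0.9$. Uniform continuity of $Df$ and $\chi$ gives

$$A_s\big(f(\hat x)-f(x)\big)(t)=\varepsilon\big[k_s\chi(t)J(t)y(\beta)+o(1)\big],$$

$$A_s\dot\delta(t)=\frac\varepsilon\ell\big[k_s\chi(t)y'(\beta)+o(1)\big].$$

Here $o(1)\to0$ as $(\sigma,\ell)\to0$, uniformly in $t$, $s$, and $\alpha$.

Now average over $\alpha\in[0,2\pi]$. The term $(A_sf(x))^\top A_s\dot\delta$ has mean zero, the mean of $y'^\top Jy$ is $\Omega/2$, and $\Delta F\,b^\star=\mathcal O(\varepsilon)$. The mean of $Z$ is therefore

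$$\frac{\varepsilon^2}{\ell}\Big(\frac12\int k_s^2\chi^2\Omega\,d\nu+o(1)\Big)+\mathcal O(\varepsilon).$$

It follows that $\mathcal E_\nu\ge c\sigma^2/\ell-C\sigma$. By (a), the term $C\sigma$ is at most a constant multiple of $\mathcal E_\nu$ and can be moved to the left. ∎

**Theorem 3.** Fix $K>0$ and $T_1<T$. Let $\gamma_h>0$, and suppose that either

(i) $\tau\le K\min\{\gamma_h,T-h\}$, or

(ii) $F$ is real analytic and $h\le T_1$.

Then

$$\mathcal E\ge c\min\{\rho,1\}.$$

If, in addition, the dictionary has curl at some time and $\sigma\le\gamma_h/(2L_F)$, then

$$\mathcal E\asymp\rho+\rho^2.$$

The constants may also depend on $K$ or $T_1$.

For sufficiently large $K$, condition (i) holds for all $h\le h_0$ and all $\tau\le T$.

**Proof.** *Step 1: $h\le h_0$.* Here $\rho\asymp\sigma/\sqrt\ell$. By Theorem 2, there are $\ell_0,c_2>0$ such that $\mathcal E\ge\Gamma\sigma/(2\sqrt\ell)$ whenever $\ell\le\ell_0$ and $\sigma\le c_2\sqrt\ell$. Monotonicity in $\sigma$ gives the first claim for $\ell\le\ell_0$. For $\ell>\ell_0$, it follows from Lemma 4(a).

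*Step 2: the least excited direction for $h>h_0$.* Let $v$ be a unit eigenvector of $G_h$ for its smallest eigenvalue. Put $u=hA_h\phi\,v$ and $m=\min\{h,T-h\}$, so that $\|u\|=h\gamma_h$. We claim that $v$ can be chosen so that

$$\tau\big(\|\dot u\|+\|u\|/m\big)\le C\gamma_h.\tag{7}$$

Under (i), this follows from $\|\dot u\|\le hM\sqrt T$ and $\tau/m\le\max\{T/h_0,K\}$.

Under (ii), $m$ is bounded below, so it suffices to show that $\|\dot u\|\le C\|u\|$. The function $\phi$ is analytic near $[0,T]$. Thus $G_h$ and the operator

$$Y(h):\mathbb R^p\to H^1(0,1),\qquad (Y(h)v)(r)=\int_0^1\phi\big((T-h)r+hr'\big)v\,dr',$$

depend analytically on $h$. Rellich's theorem states that a real symmetric matrix depending analytically on one real parameter locally has an analytic orthonormal eigenbasis [13, Ch. II, §6]. Let $v_j(h)$ be such a basis for $G_h$ near a point $h_*\in[h_0,T_1]$.

Each $Y(h)v_j(h)$ either vanishes identically or has the form $(h-h_*)^{n_j}(y_j+\mathcal O(|h-h_*|))$ in $H^1$, with $y_j\ne0$. In both cases, its $H^1$ norm is at most a constant times its $L_2$ norm near $h_*$. By compactness, the constant can be taken uniform on $[h_0,T_1]$. Choose $v$ among the $v_j(h)$. Since $u(t)=h\,(Y(h)v)(t/(T-h))$, we obtain (7).

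*Step 3: an exact fit.* Define $w$ on $[0,h]$ by $w(t)=-(1-t/m)u(t)$ for $t\le m$, and $w(t)=0$ for $m\le t\le h$. Extend it to $[0,T]$ by

$$w(t+h)=w(t)+u(t),\qquad 0\le t\le T-h.$$

The definitions agree at time $h$, because $w(0)+u(0)=0$. Thus $w$ is continuous and belongs to $H^1$.

The interval $[0,T]$ splits into $N=\lceil T/h\rceil\le2T/h$ consecutive blocks of length at most $h$. On each block, $w$ is a translate of its initial piece plus at most $N-1$ translates of pieces of $u$. Since $N\le2T/h_0$, estimate (7) gives

$$\|w\|_\infty\le NhC_F\le2TC_F,\qquad \|w\|+\tau\|\dot w\|\le C\gamma_h.$$

Lemma 3 with $\theta=\min\{\theta_0,c\sigma/\gamma_h\}$ therefore gives an admissible surrogate. By construction $A_h(\dot w-\phi v)=0$, so $b^\star+\theta v$ has zero loss. Since $\ell>h_0$, we conclude that $\mathcal E\ge\theta\ge c\min\{\rho,1\}$.

*Step 4: the quadratic term.* The upper bound is Theorem 1. If $h>h_0$, the noise condition gives $\rho\le C$, so the first claim already yields the lower bound.

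If $h\le h_0$, it suffices to prove $\mathcal E\ge c\sigma^2/\ell$. The curl hypothesis and continuity give $f,z_1,z_2$ and a nonzero $\chi$ supported in $(0,T)$, with $\Omega>0$ on its support. For $h\le T-\max\operatorname{supp}\chi$, we have $\int\chi^2d\nu\ge\|\chi\|^2/T$, and Lemma 4(b) applies. For larger $h$, we have $\sigma^2/\ell\le C\sigma$, and Lemma 4(a) applies. ∎

Under (i) or (ii), Theorems 1 and 3 show that the worst-case error tends to zero if and only if $\Lambda\sigma^2\to0$. The sufficient condition supplied by [1] is $\Lambda\sigma\to0$.

### 4.4 Random Windows and Sparsity

For $0<h\le T$ and a probability density $\omega$ on $[0,1]$, consider

$$d\nu=\frac{3s^2}{h^3}\,\frac1{T-s}\,\omega\Big(\frac t{T-s}\Big)\,dt\,ds,\qquad 0<s<h,\quad 0\le t\le T-s.$$

The *flat* law has $\omega\equiv1$. For this law, $(h^2/3)\mathcal L_\nu$ is the expected physics loss in the algorithm of [1], which samples lengths and starting points uniformly. The *tapered* law has $\omega(r)=6r(1-r)$. Set

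$$R=\begin{cases}\sigma/\sqrt\ell+\sigma^2/\ell&\text{for the flat law},\\ \sigma+\sigma^2/\ell&\text{for the tapered law}.\end{cases}$$

**Theorem 4.** For either law, let $\hat b$ minimize $\frac12\mathcal L_\nu(b)+\eta|b|_1$ over a set containing $b^\star$, where $\eta\ge0$. The following statements hold for every $h\in(0,T]$.

(a) If $\sigma\le c$, then $|\hat b-b^\star|\le C(R+\eta)$.

(b) Let $S=\operatorname{supp}b^\star$. In place of Assumption 3, suppose only that $\|\phi v\|\ge\kappa|v|$ whenever $|v_{S^c}|_1\le3|v_S|_1$, where $\kappa>0$. If $\sigma\le c$ and $\eta\ge CR$, then $|\hat b-b^\star|\le C'\eta$. These constants depend only on $T$, $\kappa$, $|S|$, $|b^\star|_1$, and a common bound and Lipschitz constant for the individual columns of $F$.

(c) If the dictionary has curl at every time, then every window law $\nu'$ with lengths at most $h$ satisfies $\mathcal E_{\nu'}\ge c(\sigma+\sigma^2/\ell)$.

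**Proof.** *Step 1: the gradient at $b^\star$.* Let $Z=-\frac12\nabla\mathcal L_\nu(b^\star)$. Write $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ for the $L_2$ inner product and norm under the law of $t$ given $s$. Since $\omega\le3/2$ and $\max\{s,T-s\}\ge T/2$, (1) and Lemma 1 give

$$\|A_sg\|_s\le\sqrt{3/T}\,\|g\|,\qquad \|A_s\dot\delta\|_s\le\frac{C\sigma}{\ell_s\sqrt{T-s}}.\tag{8}$$

With a subscript $j$ denoting a column, $Z_j$ is the average over $s$ of

$$\langle A_s\phi_j,A_s\dot\delta\rangle_s+\langle A_s\Delta F_j,A_s\dot\delta\rangle_s-\langle A_sF_j(\hat x),A_s\Delta F\,b^\star\rangle_s.$$

By (8), the last two terms are bounded in absolute value by $C\sigma^2/(\ell_s\sqrt{T-s})$ and $C\sigma$. For $s>T/2$, the first is bounded by $C\sigma/\sqrt{T-s}$. For $s\le T/2$, integrate by parts as in (5), including the weight $\omega$. The interior term is $\mathcal O(\sigma)$. The boundary term is $\mathcal O(\sigma/\sqrt{\ell_s})$ for the flat law and zero for the tapered law.

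Since $\ell_s\ge s\ell/h$, the sum is bounded by $CR\,h/(s\sqrt{T-s})$. Therefore

$$|Z|_\infty\le\frac{CR}{h}\int_0^h\frac{ds}{\sqrt{T-s}}\le CR.\tag{9}$$

*Step 2: excitation.* Suppose that $|v|=1$, $|v|_1\le B$, and $\|\phi v\|\ge\kappa$. The function $g=\phi v$ is $CB$-Lipschitz, and $|g(t_0)|\ge\kappa/\sqrt T$ for some $t_0$. Hence $|g-g(t_0)|\le\kappa/(2\sqrt T)$ on an interval $I\subset[0,T]$ of length $2a$, where $a\in(0,T/2]$ does not depend on $v$ or $h$.

On any window of length at most $a$ starting in the left half of $I$, we have $|A_sg|\ge\kappa/(2\sqrt T)$. The event $s\le a$ has probability at least $(a/T)^3$. Given $s$, the starting point lies in this half with probability at least $(a/T)^2$, because both densities give mass at least $r^2$ to every interval of length $r$.

By (8), replacing $\phi$ by $F(\hat x)$ changes the $L_2(\nu)$ norm of $A_s\phi\,v$ by at most $CB\sigma$. Thus, for $\sigma\le c$,

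$$Q(v):=\int|A_sF(\hat x)v|^2\,d\nu\ge c.\tag{10}$$

The constants in (9) and (10) involve only $T$, $B$, $\kappa$, $|b^\star|_1$, and the columnwise constants.

*Step 3: conclusion.* We use the standard Lasso argument [14]. With $e=\hat b-b^\star$, comparing the objective at $\hat b$ and $b^\star$ gives

$$\tfrac12Q(e)\le|Z|_\infty|e|_1+\eta\big(|e_S|_1-|e_{S^c}|_1\big).$$

For (a), apply (10) with $B=\sqrt p$ and $\kappa=\gamma_0$, and then (9).

For (b), take $C$ large enough that $\eta\ge2|Z|_\infty$. Then $|e_{S^c}|_1\le3|e_S|_1$, so (10) applies to $e/|e|$ with $B=4\sqrt{|S|}$, unless $e=0$. Hence $c|e|^2\le3\eta\sqrt{|S|}\,|e|$.

For (c), compactness gives cutoffs $\chi_1,\dots,\chi_N$ with $\sum_i\chi_i^2\ge1$ on $[0,T]$, each satisfying the sign condition of Lemma 4(b) for some $f,z_1,z_2$. For any $\nu'$, one of them satisfies $\int\chi_i^2\,d\nu'\ge1/N$. The two parts of Lemma 4 give the claim. ∎

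Part (a) holds even when $\gamma_h=0$, and part (b) allows a singular $G_0$ with no explicit dependence on the number of candidate interactions. By (a) and (c), tapered least squares is rate optimal among all window laws with lengths at most $h$ when the curl never vanishes.

For $\ell\ge\sigma$, the tapered error is $\mathcal O(\sigma)$. No estimator can improve this order uniformly near $b^\star$, because the surrogate in Lemma 4(a) is an exact trajectory for a parameter at distance $c\sigma$ from $b^\star$.

## 5 Examples

### 5.1 Harmonic Oscillator

Let $F(x)=(-x_2,x_1)^\top$, $b^\star=1$, $x(t)=(\cos t,\sin t)$, and $T>2\pi$. The dictionary is analytic and has curl at every time, with

$$\gamma_h=\sqrt{T-h}\;\frac{|\sin(h/2)|}{h/2},\qquad \Gamma=\frac{\sqrt2}{T}.$$

Theorems 1–4 give the following comparison.

| Regime | Bound in [1] | Worst-case error |
|---|---|---|
| $h=0$, $\sigma^2\ll\tau\ll1$ | $\mathcal O(\sigma/\tau)$ | $\sim2\sigma/(T\sqrt\tau)$ |
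| $h=\tau=\sigma\to0$ | $\mathcal O(1)$ | $\asymp\sqrt\sigma$ |
| Same, with the tapered law | not covered | $\asymp\sigma$ |
| $h=2\pi+\epsilon$, $\sigma\ll\epsilon\ll1$ | $\mathcal O(\sigma/\epsilon^2)$, if $\sigma\lesssim\epsilon^2$ | $\asymp\sigma/\epsilon$ |

### 5.2 Directed Interactions

An interaction with head node $i$ contributes a column whose only nonzero entry is $f^{(k)}(x_i,x_{j_2},\dots,x_{j_k})$, in position $i$. Its Jacobian has a single nonzero row. It is therefore nonsymmetric whenever a partial derivative with respect to a tail node is nonzero.

For the contagion coupling $(1-x_i)x_j$, this holds whenever $x_i<1$. For the ecological coupling $x_ix_j$, it holds whenever $x_i>0$. Along such trajectories, under Assumption 3, short fixed windows have worst-case error of order $\sigma/\sqrt\ell+\sigma^2/\ell$ for small $\sigma$. The best window law has error of order $\sigma+\sigma^2/\ell$.

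## 6 Conclusion

We have replaced the amplification factor of [1] by its square root and shown that the new bound is attained by individual systems. For short windows, the linear amplification comes from the two ends of the record, and its constant is explicit. Tapering removes it and leaves a quadratic term that no window law can remove when the curl never vanishes.

Several questions remain. The lower bound of Theorem 3 does not cover $T-h\ll\tau$, or $\gamma_h\ll\tau$ for nonanalytic dictionaries. As in [1], integrals are exact and the surrogate accuracy is assumed, so quadrature and network training are not analyzed. Finally, Theorem 4 requires a feasible set containing $b^\star$, which the clipped sigmoid parameterization of [1] need not provide.
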